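\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{mtheorem}{Theorem}
\newtheorem{mcorollary}[mtheorem]{Corollary}
\newtheorem{openproblem}{Open Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\test}{\mathrm{test}}
\newcommand{\train}{\mathrm{train}}
\newcommand{\hyp}{\mathrm{hyp}}
\newcommand{\Itot}{I_{\mathrm{tot}}}
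\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\gen}{gen}
\DeclareMathOperator{\Var}{Var}
\newcommand{\genf}{\gen^{\mathrm{fr}}}

\title{Sharp information-theoretic generalization bounds\\ for learning quantum hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalization error of a quantum learner is controlled by the information $I$ that its hypothesis holds about the data. For $m$ independent examples, the rates obtained from the theorem of Caro, Gur, Rouz\'e, Stilck Fran\c{c}a and Subramanian, and from its refinements, have the classical form $\sqrt{\sigma^2 I/m}$, where $\sigma^2$ is at least the variance of the loss. We show that this product is not the right answer when the hypothesis is a quantum system. For every learner, a moment generating function assumption on single examples gives a bound of order $\sqrt{(\sigma^2+u^2I)/m}$, plus a term that is nearly linear in $I/m$ for sub-gaussian losses. The exchange variance $u^2$ equals the largest variance for commuting losses, but can be exponentially smaller in the number of hypothesis qubits. The bound is dimension-free and allows entanglement between training and test data.

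For bounded losses, we determine the optimal trade-off between information and generalization error up to a factor $1-\log(1+I)/I$. It is given by a Laguerre polynomial, and the extremal loss is a swap test.
\end{abstract}

\tableofcontents

\section{Introduction}

Learning from quantum data covers tasks such as PAC learning of states \cite{Aar07} and shadow estimation \cite{HKP20}, and it need not end with a classical answer. A learner may output a quantum state, for instance an estimate of a principal component or a program for a measurement device. This state is then compared with the data by observables that do not commute. As in classical learning, one wants to know how far the observed performance can be from the performance on new data.

Classically, the mutual information $I$ between sample and hypothesis gives an answer. With $m$ independent examples and an $\alpha$-sub-gaussian loss, the expected generalization error is at most $\sqrt{2\alpha^2I/m}$ \cite{RZ16,XR17}. Caro, Gur, Rouz\'e, Stilck Fran\c{c}a and Subramanian \cite{CGR24} built a framework for classical-quantum data and proved a quantum version of this bound. Later work has refined the information measure and added tail bounds \cite{WDH25,DWH26,ZSL26}. The resulting rates keep the classical shape: information is multiplied by a parameter that is at least the variance of the loss. Among the questions raised in \cite{CGR24} are whether such rates hold for learners that do not factorize, whether faster rates are possible, and whether the bounds are tight.

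We address these questions together. For an arbitrary learner, the variance has to be paid only once. The information is multiplied by a different parameter, which can be far smaller when the losses of different examples do not commute. We also construct learners that match the new bound.

\subsection{Main results}

We recall the framework, state the bounds informally, and then describe two applications.

\subsubsection{Information-theoretic framework}\label{sec:intro-framework}

\paragraph{Learners.} The data consist of a classical random variable $S$ and a state $\rho(S)$ on $\cH_\test\otimes\cH_\train$, which may be entangled. Given $S=s$, the learner applies a quantum instrument to $\train$. It outputs a classical hypothesis $W$ and a quantum system $\hyp$. We write $\omega(s,w)$ for the resulting state on $\cH_\test\otimes\cH_\hyp$, fixed arbitrarily if $(s,w)$ has probability zero. The loss is an observable $L(s,w)$ on the same space.

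\paragraph{Risks.} The expected empirical risk is $\hat R=\E\tr[L(S,W)\omega(S,W)]$. Let
\begin{equation}\label{eq:f}
f(s,w)=\tr\big[L(s,w)\,(\rho_\test(s)\otimes\omega_\hyp(s,w))\big],
\end{equation}
and let $\bar S$ be a copy of $S$ that is independent of $(S,W)$. Two generalization errors are in use:
\begin{equation}
\gen=\E f(\bar S,W)-\hat R,\qquad
\genf=\E\tr\big[L(\bar S,W)\,(\rho_\test(\bar S)\otimes\omega_\hyp(S,W))\big]-\hat R .
\end{equation}
The first is that of \cite{CGR24}. The second, from \cite{WDH25}, tests the hypothesis actually produced on a fresh sample. They coincide if $\omega_\hyp(s,w)$ does not depend on $s$. We treat both.

\paragraph{Information.} The quantum information term of \cite{CGR24} is the sum of a quantum mutual information and a Holevo information,
\begin{equation}
Q=\E\big[I(\test;\hyp)_{\omega(S,W)}\big]+\E\big[\chi(\{P(w|S),\omega_\test(S,w)\}_w)\big]=I(\test;W\,\hyp\,|\,S).
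\end{equation}
The total information is $\Itot=I(S\,\test;W\,\hyp)=Q+I(S;W)+I(S;\hyp|W)$.

\subsubsection{Generalization error bounds}

The main theorem of \cite{CGR24} (Theorem~1 there) states that
\begin{equation}\label{eq:old}
\pm\gen\le\psi_\mp^{*-1}(Q)+\phi_\mp^{*-1}(I(S;W)).
\end{equation}
Here $\psi$ and $\phi$ bound the logarithmic moment generating functions (MGFs) of $L$ and $f$, and $\psi_\pm^{*-1},\phi_\pm^{*-1}$ are their inverse Legendre transforms.

\paragraph{Assumptions.} Suppose that $\rho_\test(s)$ is a product of $m$ factors and that $L=\frac1m\sum_iL_i$, where $L_i$ acts on the $i$th factor and on the \emph{whole} hypothesis. For $m=1$ this is no restriction. We let $\psi$ bound the log-MGF of each $L_i$, and we allow $L_i$ to be centered by any observable of the hypothesis. Nothing is assumed about the structure of the learner.

Two further parameters appear. The first is the variance $\sigma^2$ of a single loss in the decoupled state. The second is the \emph{exchange variance} $u^2$ of Definition~\ref{def:u}. For i.i.d.\ classical examples $Z,Z'$ and a centered loss observable $X(z)$, it is
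\begin{equation}\label{eq:u-classical}
u^2=\max_{\xi:\ \E\|\xi(Z)\|^2\le1}\E\,\big\langle X(Z)\xi(Z'),\,X(Z')\xi(Z)\big\rangle ,
\end{equation}
where $\xi$ is vector-valued. Without the exchange of $Z$ and $Z'$ in the second slot, the maximum would be the largest variance $\|\E X(Z)^2\|$. The two agree if the $X(z)$ commute. In contrast, for the swap test against a maximally mixed $n$-qubit system, $\sigma^2\approx1/4$ and $u^2\le2^{-n}$.

\paragraph{Generalization bounds.} Our main result improves the quantum term of \eqref{eq:old}.

\begin{mtheorem}[Informally stated; see Theorem~\ref{thm:main}]\label{inf:main}
Let $g=\psi_+^{*-1}+\psi_-^{*-1}$. Every learner satisfies
\[
\pm\gen\le\min\left\{\psi_\mp^{*-1}\Big(\frac Qm\Big),\ 
\sqrt{\frac{8\sigma^2+3u^2Q}{m}}+\frac{Q}{2m}\,g\Big(8+\log\Big(1+\frac mQ\Big)\Big)\right\}+\phi_\mp^{*-1}(I(S;W)).
\]
\end{mtheorem}

For $m=1$, the first entry of the minimum recovers \eqref{eq:old} under a weaker assumption. For general $m$, it gives the rate of \cite[Corollary~3]{CGR24} for the quantum term without requiring the learner to factorize. This part is easy. The main content is the second entry, in which $Q$ is not multiplied by $\sigma^2$. For bounded losses it takes a simple form, which we state for $\genf$.

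\begin{mcorollary}[Informally stated; see Corollary~\ref{cor:fresh}]
For independent examples and losses $0\le L_i\le\one$, every learner satisfies
\[
|\genf|\le\sqrt{\frac{8\sigma^2+3u^2\Itot}{m}}+\frac{\Itot}{2m}.
\]
\end{mcorollary}

Thus, when $u^2\Itot=\mathcal O(1)$, the rate $\sqrt{\Itot/m}$ becomes $1/\sqrt m+\Itot/m$. Information enters at the fast rate, although the risk is not assumed to be small.

\paragraph{Optimality.} For bounded losses we can identify the best possible bound. Let $\cL_k(x)=\sum_{l=0}^k\binom kl x^l/l!$ be the $k$th Laguerre polynomial evaluated at $-x$. For an integer $r\ge1$ and $\theta>0$, put
\begin{equation}\label{eq:Psi}
\Psi_{r,\theta}(\lambda)=\theta(e^\lambda-1-\lambda)+\log\cL_{r-1}\big(4\theta\sinh^2(\lambda/2)\big),\qquad
\Lambda_{r,\theta}(x)=\inf_{\lambda>0}\frac{x+\Psi_{r,\theta}(\lambda)}{\lambda}.
\end{equation}

\begin{mtheorem}[Informally stated; see Theorem~\ref{thm:sharp}]\label{inf:sharp}
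Consider all learning problems whose centered losses have norm at most $1$, exchange variance at most $\theta/m$ and largest variance at most $r\theta/m$, with $m$ arbitrary. The supremum over these problems and over all learners with $\Itot\le x$ satisfies
\[
\Big(1-\frac{\log(1+x)}{x}\Big)\Lambda_{r,\theta}(x)\ \le\ \sup\, m\,|\genf|\ \le\ \Lambda_{r,\theta}(x).
\]
\end{mtheorem}

The ratio of the two sides tends to one as $x\to\infty$, uniformly in $r$ and $\theta$. The case $r=1$ is the classical Bennett bound. The theorem also shows that the expression $\sqrt{(\sigma^2+u^2I)/m}$ has the optimal order for $I\ge1$ (Remark~\ref{rem:order}).

\subsubsection{Applications}

\paragraph{Principal components from entangled data.} A learner outputs an $n$-qubit state, which is scored by swap tests against copies of a noisy state $\rho_0$. At the relevant accuracy $\varepsilon\asymp\|\rho_0\|$, every learner generalizes from $\mathcal O(\varepsilon^{-2}+n\varepsilon^{-1})$ examples. Sub-gaussian bounds give $\mathcal O(n\varepsilon^{-2})$. In a variant of this problem, the right-hand side of \eqref{eq:old} is at least $1/2$ for every admissible $\psi$, while our bound tends to zero.

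\paragraph{Selecting a state from classical shadows.} Suppose that the same Clifford shadows of a $d$-dimensional state are used to select a quantum hypothesis and to estimate its overlap with that state. The leading term of the bias improves from $\sqrt{d\,\Itot/m}$ to $\sqrt{d/m}$.

\subsection{Discussion and outlook}

Our gain comes from one quantum hypothesis being shared by many non-commuting losses. If the hypothesis is classical, then $u^2$ is the largest variance and the order of the bound does not improve. The case $r=1$ of Theorem~\ref{inf:sharp} shows that it cannot. Two restrictions remain.

\paragraph{Dependent test systems.} The new rate needs independent test systems and an average of losses. Otherwise one has to take $m=1$, and the main improvement over \eqref{eq:old} is then the freedom in centering.

\begin{openproblem}
Prove an exchange-variance bound for weakly dependent test systems, such as high-temperature Gibbs states.
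\end{openproblem}

\paragraph{Average-case exchange.} In Theorem~\ref{inf:main}, both $\sigma^2$ and $\psi$ refer to the hypothesis state that the learner produces, while $u^2$ is a worst-case quantity.

\begin{openproblem}
Replace $u^2$ by a quantity that is averaged over the hypothesis state.
\end{openproblem}

\section{Technical overview}

We first place the results among earlier bounds and then outline the proofs.

\subsection{Classical $\to$ quantum: relation to earlier bounds}

\paragraph{Generalization bounds.} The proof of \eqref{eq:old} combines a variational formula for the relative entropy with an MGF assumption. To obtain a rate for quantum hypotheses, \cite{CGR24} gives each loss its own hypothesis register, and requires product measurements followed by product or stable channels. Warsi, Dasgupta and Hayashi \cite{WDH25} prove R\'enyi-divergence bounds, including per-example versions. Dasgupta, Warsi and Hayashi \cite[Theorem~1]{DWH26} show that $|\genf|\le\sqrt{2\alpha^2\Itot}$ if the total loss is $\alpha$-sub-gaussian in the decoupled state. This is a special case of Theorem~\ref{thm:dec}(a) with $m=1$. Zhou, Shiu and Liu \cite{ZSL26} sharpen the tail bounds of \cite{WDH25} using $f$-divergences and maximal leakage. None of these works separates the information from the variance.

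The first entry in Theorem~\ref{inf:main} is the per-example argument of Bu, Zou and Veeravalli \cite{BZV20} combined with strong subadditivity. That argument looks at one loss at a time, so it cannot detect whether different losses commute.

\paragraph{Random matrices.} It is known that non-commutativity can remove the factor $\sqrt{\log d}$ from matrix concentration inequalities. This phenomenon, called intrinsic freeness, was developed by Bandeira, Boedihardjo and van Handel \cite{BBH23} and by Brailovskaya and van Handel \cite{BH24}. The parameter $v$ in Lemma~\ref{lem:u} is the analogue of theirs.

The closest tool to ours is due to Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{BKN26}. They represent a Gaussian matrix on Fock space, bound its truncated creation operator by an expression $\sqrt{\sigma^2+(p-1)\kappa^2}$, and deduce moment and norm bounds. Our Lemma~\ref{lem:creation} is the version of this estimate for examples that are quantum systems, with the variance kept as an operator, and $u$ plays the role of their $\kappa$. We claim no novelty for that idea, or for consequences about norms of random matrices. What we add is a bound in which mutual information replaces the dimension. It holds for hypotheses entangled with the data, needs only an MGF assumption in the learner's own hypothesis state, and comes with matching learners.

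\subsection{Proof overview}

We regard the square root of the joint state of data and hypothesis as a unit vector. Example $i$ is called \emph{excited} if its tensor factor is orthogonal to $\sqrt{\rho_i}$, where $\rho_i$ is its marginal state. A decoupled state has no excitations. The centered loss creates, annihilates or preserves an excitation. On a vector with $\nu$ excitations on average, creation and annihilation contribute at most $2\sqrt{(\sigma^2+u^2\nu)/m}$.

Mutual information does not bound the number of excitations. A learner that outputs the parity of $m$ random bits has one bit of information and $m/2$ excitations. We therefore resample each example at rate one. By time $t$, this multiplies the generalization error by exactly $e^{-t}$. Meanwhile, entropy is produced at a rate of at least four times the number of excitations, and the total entropy produced is at most $I$. So the time integral of the number of excitations is at most $I/4$. Integrating entropy production along a semigroup follows Otto and Villani \cite{OV00}, and the production estimate is a quantum Stroock--Varopoulos inequality \cite{BDR20}.

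It remains to control the part of the loss that preserves excitations. We show that conditioning on example $i$ being excited costs about $\log(m/I)$ in relative entropy. The MGF assumption is applied only to these conditioned states, whose total weight is of order $I$.

For Theorem~\ref{inf:sharp}, we dominate the loss by the Jacobi matrix of the Charlier polynomials. Schur--Weyl duality shows that the same polynomials give the exact MGF of a sum of swaps, and we turn this MGF into a learner.

\section{Preliminaries and Notation}

Hilbert spaces are finite-dimensional, the variables $S$ and $W$ take finitely many values, and logarithms are natural. Subscripts on states denote marginals, and identity factors are omitted. We write $H(\cdot)$ for the von Neumann entropy, $D(\cdot\|\cdot)$ for the relative entropy, $\|\cdot\|_2$ for the Hilbert--Schmidt norm, and $\F$ for the swap operator. See \cite{Wil13} for the standard entropy inequalities.

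We use three facts. First, Petz's variational formula \cite{Pet88} and the Golden--Thompson inequality give, for states $\eta,\tau$ and Hermitian $Y$,
\begin{equation}\label{eq:dv}
\tr[\eta Y]\le D(\eta\|\tau)+\log\tr[\tau e^Y].
\end{equation}
Second, if registers $D_1,\dots,D_m$ are in a product state, strong subadditivity gives
\begin{equation}\label{eq:super}
\sum_iI(D_i;B)\le I(D_1\cdots D_m;B).
\end{equation}
Third, let $\mu=p\eta+(1-p)\eta'$ be a mixture of states with $p>0$. The binary entropy of $p$ is at most $p\log(e/p)$, so $H(\mu)\le pH(\eta)+(1-p)H(\eta')+p\log(e/p)$. Since $D(\eta'\|\tau)\ge0$, it follows that
\begin{equation}\label{eq:mix}
p\,D(\eta\|\tau)\le D(\mu\|\tau)+p\log(e/p).
\end{equation}

\begin{definition}[MGF bounds]
An \emph{MGF bound} is a convex function $\psi:\mathbb R\to[0,\infty)$ with $\psi(0)=\psi'(0)=0$. Its inverse Legendre transforms are
\[
\psi_\pm^{*-1}(x)=\inf_{\lambda>0}\frac{x+\psi(\pm\lambda)}{\lambda},\qquad x\ge0.
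\]
They are nonnegative, nondecreasing and concave. The same holds for $\Lambda_{r,\theta}$.
\end{definition}

\section{Framework and main result}

\subsection{Framework for shared quantum hypotheses}

Both generalization errors reduce to the following problem.

\begin{definition}[Decoupling instance]\label{def:instance}
An \emph{instance} consists of registers $D=D_1\cdots D_m$ and $B$, a state $\omega$ on $DB$ with $\omega_D=\rho_1\otimes\dots\otimes\rho_m$, and Hermitian operators $L_i$ on $D_iB$. We attach to it the objects in Table~\ref{tab:notation}.
\end{definition}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\toprule
Object & Notation\\
\midrule
Decoupled state & $\tau=\omega_D\otimes\omega_B$\\
Marginals on $D_iB$ & $\omega_i$ and $\tau_i=\rho_i\otimes\omega_B$\\
Average over example $i$ & $\E_i[Y]=\tr_{D_i}[\rho_iY]$\\
Centered losses & $X_i=\E_i[L_i]-L_i$ and $G=\sum_iX_i$\\
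Gap & $\Delta=\frac1m\sum_i\tr[L_i(\tau-\omega)]=\frac1m\tr[G\omega]$\\
Information & $I=D(\omega\|\tau)$ and $I_i=D(\omega_i\|\tau_i)$\\
Variance & $\Sigma=\sum_i\E_i[X_i^2]$ and $\sigma^2=\frac1m\tr[\omega_B\Sigma]$\\
\bottomrule
\end{tabular}
\caption{The objects attached to an instance. We call $\|\Sigma\|/m$ the largest variance.}
\label{tab:notation}
\end{table}

From now on, learning problems are as in Section~\ref{sec:intro-framework}, with $\test=T_1\cdots T_m$ and
\begin{equation}\label{eq:structure}
\rho_\test(s)=\bigotimes_{i=1}^m\rho_i(s),\qquad L(s,w)=\frac1m\sum_{i=1}^mL_i(s,w),
\end{equation}
where $L_i(s,w)$ acts on $T_i$ and $\hyp$. A learner does not change the marginal on $(S,\test)$. It therefore gives two kinds of instance, both with $B=(W,\hyp)$ and with losses that are block diagonal in the classical registers.
\begin{itemize}
\item The \emph{conditioned instance} at $s$ has $D_i=T_i$ and the state $\sum_wP(w|s)\proj w\otimes\omega(s,w)$. Denote its gap and information by $\Delta(s)$ and $I(s)$. Then
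\begin{equation}\label{eq:split}
\E I(S)=Q,\qquad \gen=\E\Delta(S)+\E f(\bar S,W)-\E f(S,W).
\end{equation}
\item Suppose that $S=(Z_1,\dots,Z_m)$ has independent entries and that $\rho_i(s)$ and $L_i(s,w)$ depend on $s$ only through $z_i$. The \emph{full instance} has $D_i=(Z_i,T_i)$ and the joint state of all these registers with $B$. It satisfies $\Delta=\genf$ and $I=\Itot$.
\end{itemize}

To define the exchange variance, let $(E_j)_{j\in\mathsf J_i}$ be a Hilbert--Schmidt orthonormal basis of the orthogonal complement of $\sqrt{\rho_i}$ in $\cB(\cH_{D_i})$. Since $\E_i[X_i]=0$, there are operators $A_j$ on $B$ with
\begin{equation}\label{eq:A}
X_i\,(\sqrt{\rho_i}\otimes\one)=\sum_{j\in\mathsf J_i}E_j\otimes A_j .
\end{equation}
Let $\mathsf J$ be the disjoint union of the $\mathsf J_i$. Then $\Sigma=\sum_{j\in\mathsf J}A_j^\dagger A_j$.

\begin{definition}[Exchange variance]\label{def:u}
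The \emph{exchange variance} of an instance is
\[
u^2=\frac1m\max\Big\{\sum_{j,k\in\mathsf J}\langle A_j\xi_k,A_k\xi_j\rangle\ :\ \xi_j\in\cH_B,\ \sum_j\|\xi_j\|^2\le1\Big\}.
\]
\end{definition}

The quadratic form is real, and its maximum is nonnegative and independent of the bases. Column by column, the same bound on the form holds for $\xi_j\in\cB(\cH_B)$ with the Hilbert--Schmidt norm. If all pairs $(\rho_i,L_i)$ are equal, $u$ does not depend on $m$. If the data are also classical, expanding in an orthonormal basis of functions of $Z$ gives \eqref{eq:u-classical}.

\begin{lemma}[Estimating the exchange variance]\label{lem:u}
\leavevmode
\begin{enumerate}
\item[(i)] $u^2\le\|\Sigma\|/m$.
\item[(ii)] $u^2\le\frac1m\sum_iv_i^2$, where
\[
v_i^2=\max_{Y\in\cB(\cH_B),\ \|Y\|_2\le1}\Var_{\rho_i}\big(\tr_B[Y^\dagger L_i]\big),\qquad \Var_\rho(O)=\tr[\rho O^\dagger O]-|\tr[\rho O]|^2 .
\]
\item[(iii)] If all $L_i$ are block diagonal in a classical part $W$ of $B$, then $u^2$ is the largest of the exchange variances of the blocks.
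\end{enumerate}
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, the form is at most $\sum_{j,k}\|A_j\xi_k\|^2\le\|\Sigma\|$. This gives (i).

For (ii), put $\Theta_{xyz}=\sum_j\overline{(A_j)_{xy}}\,(\xi_j)_z$. The form equals $\sum_{x,y,z}\Theta_{xyz}\overline{\Theta_{xzy}}\le\sum_{x,y,z}|\Theta_{xyz}|^2$. This is at most the squared operator norm of the matrix $((A_j)_{xy})_{j,(x,y)}$, which is $\max_{\|Y\|_2\le1}\sum_j|\tr[Y^\dagger A_j]|^2$. By \eqref{eq:A} and Parseval's identity, the terms with $j\in\mathsf J_i$ sum to $\Var_{\rho_i}(\tr_B[Y^\dagger L_i])$.

In (iii), the $A_j$ are block diagonal, so the form is a direct sum over the blocks.
\end{proof}

\begin{example}[Swap]\label{ex:swap}
If $L_i=\F_{D_iB}$, then $\tr_B[Y^\dagger L_i]=Y^\dagger$, and hence $v_i^2\le\|\rho_i\|$. On the other hand, $\E_i[X_i^2]=\one-\rho_i^2$.
\end{example}

\subsection{Generalization bounds for arbitrary quantum learners}

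Fix an instance. We equip $\cB(\cH_{DB})=\bigotimes_i\cB(\cH_{D_i})\otimes\cB(\cH_B)$ with the Hilbert--Schmidt inner product and let observables act on it by left multiplication. Thus $\tr[G\gamma]=\langle\sqrt\gamma,G\sqrt\gamma\rangle$ for every state $\gamma$.

Let $\Pi_i$ project the $i$th factor onto the unit vector $\sqrt{\rho_i}$. Put $N_i=\one-\Pi_i$ and $N=\sum_iN_i$, and call the eigenspace $N=n$ \emph{level} $n$. Since $\Pi_iX_i\Pi_i=0$,
\begin{equation}\label{eq:G}
G=C+C^\dagger+\sum_iN_iX_iN_i,\qquad C=\sum_iX_i\Pi_i .
\end{equation}
The operator $C$ raises the level by one. The last sum and $\Sigma$ preserve it. We need three lemmas, the first of which is the counterpart of the Fock space estimate of \cite{BKN26}.

\begin{lemma}[Creating an excitation]\label{lem:creation}
$C^\dagger C\le\Sigma+mu^2N$.
\end{lemma}

\begin{proof}
Both sides preserve levels, so consider a vector $\zeta$ of level $n$. Call a set of indices in $\mathsf J$ admissible if its elements belong to distinct $\mathsf J_i$. Each admissible set labels the tensor product of the corresponding $E_j$, with $\sqrt{\rho_i}$ in the remaining factors. These products are orthonormal.

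Let $\xi(j_1,\dots,j_n)\in\cB(\cH_B)$ be the coefficients of $\zeta$, extended by zero to a symmetric function on $\mathsf J^n$. Then $\|\zeta\|_2^2=\frac1{n!}\sum_{\mathbf j\in\mathsf J^n}\|\xi(\mathbf j)\|_2^2$. By \eqref{eq:A}, the coefficient of $C\zeta$ at an admissible set $\{j_0,\dots,j_n\}$ is $\sum_{l}A_{j_l}\xi(\mathbf j^{\setminus l})$, where $\mathbf j^{\setminus l}$ omits $j_l$. Adding the nonnegative terms of the inadmissible tuples gives
\[
\|C\zeta\|_2^2\le\frac1{(n+1)!}\sum_{\mathbf j\in\mathsf J^{n+1}}\Big\|\sum_{l=0}^nA_{j_l}\xi(\mathbf j^{\setminus l})\Big\|_2^2 .
\]
Expand the square. The $n+1$ diagonal terms together contribute $\langle\zeta,\Sigma\zeta\rangle$. By symmetry, each of the $n(n+1)$ other terms contributes
\[
\frac1{(n+1)!}\sum_{\mathbf j'\in\mathsf J^{n-1}}\sum_{j,k}\big\langle A_j\xi(k,\mathbf j'),A_k\xi(j,\mathbf j')\big\rangle\le\frac{mu^2\,n!}{(n+1)!}\|\zeta\|_2^2 .
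\]
Their total is at most $mu^2n\|\zeta\|_2^2$.
\end{proof}

Next, let $\mathcal R_i(\gamma)=\rho_i\otimes\tr_{D_i}[\gamma]$ be the channel that resamples example $i$. Define
\[
\gamma_t=\prod_i\big(e^{-t}\,\mathrm{id}+(1-e^{-t})\mathcal R_i\big)(\omega),\qquad
\nu_i(t)=\|N_i\sqrt{\gamma_t}\|_2^2,\qquad \nu(t)=\sum_i\nu_i(t).
\]
The state $\gamma_t$ has the same marginals on $D$ and on $B$ as $\omega$. Its marginal on $D_iB$ is
\begin{equation}\label{eq:marginal}
\gamma_{t,i}=e^{-t}\omega_i+(1-e^{-t})\tau_i .
\end{equation}

\begin{lemma}[Information pays for excitations]\label{lem:flow}
$\int_0^\infty\nu(t)\,dt\le I/4$.
\end{lemma}

The proof rests on a Stroock--Varopoulos inequality of the kind proved in \cite{BDR20}. We derive the case we need directly, using auxiliary distributions in the style of Nussbaum and Szko{\l}a \cite{NS09}.

\begin{proof}
All $\gamma_t$ are supported on the support of $\tau$. Restricting each register to the support of its marginal changes neither the entropies nor the $\nu_i$. We may thus assume that $\tau>0$, so that $\gamma_t\ge(1-e^{-t})^m\tau>0$ for $t>0$. The $\mathcal R_i$ are commuting idempotents, so $\dot\gamma_t=\sum_i(\mathcal R_i\gamma_t-\gamma_t)$ and
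\begin{equation}\label{eq:production}
\frac{d}{dt}H(\gamma_t)=\sum_i\tr\big[(\gamma_t-\mathcal R_i\gamma_t)\log\gamma_t\big].
\end{equation}

Fix $i$ and $t>0$. Diagonalize $\rho_i=\sum_ap_a\proj a$ and $\gamma_t=\sum_xq_x\proj x$, and put $V_{aa'}=|a\rangle\langle a'|\otimes\one$. Then $\mathcal R_i\gamma_t=\sum_{a,a'}p_aV_{aa'}\gamma_tV_{aa'}^\dagger$. Define
\[
\mu(a,a',x,y)=p_aq_x|\langle y|V_{aa'}|x\rangle|^2,\qquad
\mu'(a,a',x,y)=p_{a'}q_y|\langle y|V_{aa'}|x\rangle|^2 .
\]
These are probability distributions, and the map $(a,a',x,y)\mapsto(a',a,y,x)$ exchanges them. Under $\mu$, both $a$ and $a'$ have law $p$, the variable $x$ has law $q$, and $y$ has law $\langle y|\mathcal R_i\gamma_t|y\rangle$. So the $i$th term of \eqref{eq:production} equals
\[
\sum\mu\log\frac\mu{\mu'}=\frac12\sum(\mu-\mu')\log\frac\mu{\mu'}\ge2\sum\big(\sqrt\mu-\sqrt{\mu'}\big)^2=4\Big(1-\sum\sqrt{\mu\mu'}\Big).
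\]
Now $\Pi_i\sqrt{\gamma_t}=\sqrt{\rho_i}\otimes\xi$ with $\xi=\sum_a\sqrt{p_a}\langle a|\sqrt{\gamma_t}|a\rangle$. Hence
\[
\sum\sqrt{\mu\mu'}=\sum_{a,a'}\sqrt{p_ap_{a'}}\,\tr\big[\sqrt{\gamma_t}\,V_{aa'}\sqrt{\gamma_t}\,V_{a'a}\big]=\tr[\xi^2]=1-\nu_i(t).
\]
This proves $\frac d{dt}H(\gamma_t)\ge4\nu(t)$. By subadditivity, $H(\gamma_t)-H(\omega)\le H(\omega_D)+H(\omega_B)-H(\omega)=I$ for all $t$, and the claim follows by integration.
\end{proof}

\begin{lemma}[Conditioning on an excitation]\label{lem:excited}
If $\nu_i(t)>0$, there is a state $\eta$ on $D_iB$ with
\[
\langle\sqrt{\gamma_t},N_iX_iN_i\sqrt{\gamma_t}\rangle=\nu_i(t)\tr[X_i\eta],\qquad
\nu_i(t)\,D(\eta\|\tau_i)\le2e^{-t}I_i+\nu_i(t)\log\frac{4e}{\nu_i(t)} .
\]
\end{lemma}

\begin{proof}
Write $\sqrt{\gamma_t}=\sqrt{\rho_i}\otimes\xi+\zeta$, where $\zeta=N_i\sqrt{\gamma_t}=\sum_{j\in\mathsf J_i}E_j\otimes\xi_j$. Let $\eta$ be the marginal of $\zeta\zeta^\dagger/\nu_i(t)$ on $D_iB$. The first identity holds by definition.

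By orthonormality, $\tr_{D_i}[\gamma_t]=\xi\xi^\dagger+\sum_j\xi_j\xi_j^\dagger\ge\xi\xi^\dagger$. The inequality $(Y-Y')(Y-Y')^\dagger\le2YY^\dagger+2Y'Y'^\dagger$ therefore gives
\[
\zeta\zeta^\dagger\le2\gamma_t+2\rho_i\otimes\xi\xi^\dagger\le2\gamma_t+2\mathcal R_i\gamma_t .
\]
Taking marginals, $p\eta\le\mu$ with $p=\nu_i(t)/4$ and $\mu=(\gamma_{t,i}+\tau_i)/2$. So $\mu$ is a mixture that contains $\eta$ with weight $p$. By \eqref{eq:marginal} and convexity, $D(\mu\|\tau_i)\le e^{-t}I_i/2$. Now apply \eqref{eq:mix} and multiply by four.
\end{proof}

We call $g:[0,\infty)\to[0,\infty)$ a \emph{modulus} of the instance if it is concave and nondecreasing, and
\[
|\tr[X_i\eta]|\le g(D(\eta\|\tau_i))
\]
for all $i$ and all states $\eta$ with $D(\eta\|\tau_i)<\infty$. If $\|X_i\|\le b$ for all $i$, the constant $b$ is a modulus. Put
\[
\Gamma_g(x)=\frac x2\,g\big(8+\log(1+1/x)\big),\qquad\Gamma_g(0)=0 .
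\]
On $(0,\infty)$, the function $g$ is the minimum of its supporting lines $y\mapsto g_0+g_1y$, which have $g_0,g_1\ge0$. Since $x\log(1+1/x)$ is concave and nondecreasing, so is $\Gamma_g$.

\begin{theorem}[Decoupling bound]\label{thm:dec}
The following hold for every instance.
\begin{enumerate}
\item[(a)] Let $\psi$ be an MGF bound. Suppose that there are Hermitian operators $K_i$ on $B$ with
\begin{equation}\label{eq:mgf-instance}
\log\tr\big[\tau_i\,e^{\lambda(L_i-K_i)}\big]\le\psi(\lambda)\qquad\text{for all $i$ and all }\lambda\in\mathbb R .
\end{equation}
Then $\pm\Delta\le\psi_\mp^{*-1}(I/m)$, and $\psi_+^{*-1}+\psi_-^{*-1}$ is a modulus.
\item[(b)] For every modulus $g$,
\[
|\Delta|\le\sqrt{\frac{8\sigma^2+3u^2I}{m}}+\Gamma_g\Big(\frac Im\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Apply \eqref{eq:dv} to $Y=\pm\lambda(L_i-K_i)$ and optimize over $\lambda>0$. For every state $\eta$, this gives
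\begin{equation}\label{eq:transport}
\pm\tr[(L_i-K_i)\eta]\le\psi_\pm^{*-1}(D(\eta\|\tau_i)).
\end{equation}
Differentiating \eqref{eq:mgf-instance} at $\lambda=0$ shows that $\tr[L_i\tau_i]=\tr[K_i\omega_B]$. Hence $\Delta=-\frac1m\sum_i\tr[(L_i-K_i)\omega_i]$. The bound on $\Delta$ follows from \eqref{eq:transport}, concavity and \eqref{eq:super}. For the second claim, note that
\[
\tr[X_i\eta]=\tr[(L_i-K_i)(\rho_i\otimes\eta_B)]-\tr[(L_i-K_i)\eta],
\]
and that $D(\rho_i\otimes\eta_B\|\tau_i)\le D(\eta\|\tau_i)$ by data processing. Apply \eqref{eq:transport} to both terms.

(b) If $I=0$, then $\omega=\tau$ and $\Delta=0$, so assume $I>0$. Let $y\mapsto g_0+g_1y$ be a supporting line of $g$ at $y_*=8+\log(1+m/I)$, and let $c=\frac{I}{2(m+I)}$.

By \eqref{eq:marginal} and $\tr[X_i\tau_i]=0$, we have $\tr[G\gamma_t]=e^{-t}m\Delta$. We bound this number using \eqref{eq:G}. The $B$-marginal of $\gamma_t$ is $\omega_B$, so Lemma~\ref{lem:creation} gives
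\[
|\langle\sqrt{\gamma_t},(C+C^\dagger)\sqrt{\gamma_t}\rangle|\le2\|C\sqrt{\gamma_t}\|_2\le2\sqrt{m\sigma^2+mu^2\nu(t)} .
\]
For the last part of \eqref{eq:G}, use Lemma~\ref{lem:excited}, the inequality $z\log(4e/z)\le z\log(4/c)+c$ for $z>0$, and \eqref{eq:super}. Indices with $\nu_i(t)=0$ contribute nothing. Altogether,
\[
e^{-t}m|\Delta|\le2\sqrt{m\sigma^2+mu^2\nu(t)}+g_0\nu(t)+g_1\Big(2e^{-t}I+\nu(t)\log\frac4c+mc\Big).
\]
Integrate over $[0,T]$ with $T=\log2$. Cauchy--Schwarz and Lemma~\ref{lem:flow} give
\[
\frac{m|\Delta|}2\le2\sqrt{T\Big(Tm\sigma^2+\frac{mu^2I}4\Big)}+\frac I4\,g_0+g_1\Big(I+\frac I4\log\frac4c+Tmc\Big).
\]
Since $mc\le I/2$, the last bracket is at most $\frac I4\big(4+5\log2+\log(1+m/I)\big)\le\frac I4y_*$. Therefore
\[
|\Delta|\le\sqrt{\frac{16T^2\sigma^2+4Tu^2I}{m}}+\frac I{2m}\,g(y_*).
\]
Finally, $16T^2<8$ and $4T<3$.
\end{proof}

We can now prove the main result.

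\begin{theorem}[Expected generalization error bound via the exchange variance]\label{thm:main}
Consider a learning problem of the form \eqref{eq:structure}, an arbitrary learner, and MGF bounds $\psi,\phi$. Assume that for all $i,s,w$ there is a Hermitian operator $K_i(s,w)$ on $\hyp$ such that
\begin{equation}\tag{\texttt{QMGF}}\label{eq:qmgf}
\log\tr\Big[(\rho_i(s)\otimes\omega_\hyp(s,w))\,e^{\lambda(L_i(s,w)-K_i(s,w))}\Big]\le\psi(\lambda)\qquad\text{for all }\lambda\in\mathbb R .
\end{equation}
Assume also that the function $f$ in \eqref{eq:f} satisfies, for all $w$,
\begin{equation}\tag{\texttt{CMGF}}\label{eq:cmgf}
\log\E\, e^{\lambda(f(S,w)-\E f(S,w))}\le\phi(\lambda)\qquad\text{for all }\lambda\in\mathbb R .
\end{equation}
Let $\sigma^2$ be the expected variance of the conditioned instances, and let $u^2$ be the largest of their exchange variances. Then, with $g=\psi_+^{*-1}+\psi_-^{*-1}$ or any other common modulus of these instances,
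\[
\pm\gen\le\min\left\{\psi_\mp^{*-1}\Big(\frac Qm\Big),\ \sqrt{\frac{8\sigma^2+3u^2Q}{m}}+\Gamma_g\Big(\frac Qm\Big)\right\}+\phi_\mp^{*-1}(I(S;W)).
\]
\end{theorem}

\begin{proof}
The conditioned instance at $s$ satisfies \eqref{eq:mgf-instance} with $K_i=\sum_w\proj w\otimes K_i(s,w)$. To see this, average the exponential of \eqref{eq:qmgf} over $P(w|s)$. Both bounds of Theorem~\ref{thm:dec} are jointly concave in $(\sigma^2,I)$. By Jensen's inequality and \eqref{eq:split}, $\pm\E\Delta(S)$ is therefore at most the displayed minimum.

The remaining term in \eqref{eq:split} is the gap of the classical instance with one data register $S$, hypothesis $W$ and loss $f$. Apply Theorem~\ref{thm:dec}(a) to it with $K(w)=\E f(S,w)$.
\end{proof}

For $m=1$ and $K_1(s,w)=f(s,w)\one$, the assumptions are those of \cite[Theorem~1]{CGR24}, and the first entry of the minimum gives \eqref{eq:old}. Other choices of $K_i$, such as the loss averaged over the test system, take the place of conditioning on the quantum hypothesis. For the fresh-sample error, no separate classical assumption is needed.

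\begin{corollary}\label{cor:fresh}
Let $\sigma^2$ and $u^2$ be the parameters of the full instance of an arbitrary learner. If $\|X_i\|\le b$ for all $i$, in particular if $0\le L_i\le b\one$, then
\[
|\genf|\le\sqrt{\frac{8\sigma^2+3u^2\Itot}{m}}+\frac{b\,\Itot}{2m}.
\]
If instead \eqref{eq:mgf-instance} holds with $\psi(\lambda)=\alpha^2\lambda^2/2$, then
\[
|\genf|\le\min\left\{\sqrt{\frac{2\alpha^2\Itot}m},\ \sqrt{\frac{8\alpha^2+3u^2\Itot}{m}}+\frac{\alpha\Itot}{m}\sqrt{16+2\log\Big(1+\frac m{\Itot}\Big)}\right\}.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:dec} with $g=b$ or with $g(y)=2\alpha\sqrt{2y}$. In the second case, expanding \eqref{eq:mgf-instance} to second order gives $\tr[\tau_i(L_i-K_i)^2]\le\alpha^2$. Since $X_i\sqrt\tau=-N_i(L_i-K_i)\sqrt\tau$, this implies $\sigma^2\le\alpha^2$.
\end{proof}

\subsection{The optimal bound for bounded losses}

Let $r\ge1$ be an integer and let $\theta,b>0$. An instance has \emph{type} $(r,\theta,b)$ if
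\[
\|X_i\|\le b\ \text{ for all }i,\qquad mu^2\le\theta b^2,\qquad\|\Sigma\|\le r\theta b^2 .
\]

\begin{theorem}[Optimal trade-off]\label{thm:sharp}
Let $\Lambda_{r,\theta}$ be as in \eqref{eq:Psi}.
\begin{enumerate}
\item[(a)] Every instance of type $(r,\theta,b)$ satisfies $|\Delta|\le\frac bm\Lambda_{r,\theta}(I)$.
\item[(b)] For every $x>0$, the supremum of $m\Delta/b$ over all $m$ and all instances of type $(r,\theta,b)$ with $I\le x$ is at least
\[
\Big(1-\frac{\log(1+x)}x\Big)\Lambda_{r,\theta}(x).
\]
This remains true if we only allow full instances of learners on i.i.d.\ examples for which $\gen=\genf$ and $\Itot=Q+I(S;W)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove (a) here and (b) in Appendix~\ref{app}. By scaling, let $b=1$, and put $k=r-1$. By \eqref{eq:G}, the operator $G+k$ is block tridiagonal with respect to the levels. Its diagonal block at level $n$ has norm at most $n+k$, because $-N\le\sum_iN_iX_iN_i\le N$. By Lemma~\ref{lem:creation}, the blocks between levels $n$ and $n+1$ have norm at most $\sqrt{(n+k+1)\theta}$.

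Let $Y$ be a Poisson variable with mean $\theta$, and let $c_0,c_1,\dots$ be its orthonormal polynomials. In this basis, multiplication by $Y-\theta$ is the tridiagonal matrix with $(j,j)$ entry $j$ and $(j,j+1)$ entry $\sqrt{(j+1)\theta}$; see \eqref{eq:recurrence}. Its entries are nonnegative, and at $j=n+k$ they equal the bounds above.

The unit vector $\sqrt\tau$ has level $0$. Expand $(G+k)^p$ as a sum over paths of levels that start and end at $0$, and shift each path by $k$. This gives
\[
\big|\tr[\tau(G+k)^p]\big|\le\E\big[c_k(Y)^2(Y-\theta)^p\big]\qquad\text{for all integers }p\ge0 .
\]
We sum the exponential series for $\lambda>0$ and use Lemma~\ref{lem:charlier}:
\begin{equation}\label{eq:mgf-sharp}
\tr[\tau e^{\lambda G}]\le e^{-\lambda(k+\theta)}\,\E\big[c_k(Y)^2e^{\lambda Y}\big]=e^{\Psi_{r,\theta}(\lambda)} .
\end{equation}
By \eqref{eq:dv}, $\lambda m\Delta\le I+\Psi_{r,\theta}(\lambda)$. Replacing each $L_i$ by $-L_i$ preserves the type and gives the same bound for $-\Delta$.
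\end{proof}

By concavity, if all conditioned instances have type $(r,\theta,b)$, then $\frac bm\Lambda_{r,\theta}(Q)$ can be added as a third entry of the minimum in Theorem~\ref{thm:main}.

\begin{remark}[Optimality of the orders]\label{rem:order}
For $x\ge1$, Lemma~\ref{lem:Lambda} gives $\Lambda_{r,\theta}(x)\ge\max\{\sqrt{2\theta x},\sqrt{(r-1)\theta}/e\}$. So the supremum in Theorem~\ref{thm:sharp}(b) is at least a universal constant times $\sqrt{r\theta+\theta x}$, which matches the square root in Theorem~\ref{thm:dec}(b). The other term there cannot be dropped, because $\Lambda_{1,\theta}(x)$ decays only like $x/\log(1/\theta)$ as $\theta\to0$.
\end{remark}

\begin{remark}[Tail bounds]
For a full instance of type $(r,\theta,b)$, let $\Delta(s,w)=\frac1m\tr[G(s,w)\omega(s,w)]$, where $G(s,w)$ is the corresponding block of $G$. This is the gap between the true and empirical risks of the hypothesis actually produced. Let $\beta>1$ and $\beta'=\beta/(\beta-1)$, and let $\tilde D_\beta$ be the sandwiched R\'enyi divergence. With probability at least $1-\delta$,
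\[
\Delta(S,W)\le\frac bm\,\Lambda_{r,\theta}\Big(\tilde D_\beta(\omega\|\tau)+\beta'\log\frac1\delta\Big).
\]
Indeed, let $b=1$. Jensen's inequality gives $\E e^{\lambda m\Delta(S,W)/\beta'}\le\tr[\omega e^{\lambda G/\beta'}]$. Apply H\"older's inequality to the outcome distributions of $G$ in $\omega$ and $\tau$. By data processing and \eqref{eq:mgf-sharp}, the right-hand side is at most $\exp\big((\tilde D_\beta(\omega\|\tau)+\Psi_{r,\theta}(\lambda))/\beta'\big)$. Markov's inequality and optimization over $\lambda$ give the claim.
\end{remark}

\section{Applications}

\subsection{Learning principal components from entangled data}

Each example is a bipartite state on a test system $T_i$ and a training system. Its test marginal is an unknown state $\rho_0$ of dimension $d=2^n$, and the two systems may be entangled. There is no classical data or hypothesis, so $\gen=\genf$. The learner outputs $n$ qubits, and the loss is the rejection operator of the swap test,
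\[
L_i=\tfrac12(\one-\F_{T_i,\hyp}).
\]
The true risk is $\frac12(1-\tr[\rho_0\omega_\hyp])$, which a top eigenvector of $\rho_0$ minimizes.

By Example~\ref{ex:swap}, $\sigma^2\le1/4$, $u^2\le\|\rho_0\|/4$ and $\|X_i\|\le1$. Moreover, $Q\le2n\log2$. Corollary~\ref{cor:fresh} gives, for every learner,
\begin{equation}\label{eq:pca}
|\gen|\le\sqrt{\frac{2+\frac34\|\rho_0\|Q}{m}}+\frac Q{2m}\le\sqrt{\frac{2+2n\|\rho_0\|}{m}}+\frac nm .
\end{equation}
All true risks lie in an interval of length $\|\rho_0\|/2$, so a natural target accuracy $\varepsilon$ is a fixed fraction of $\|\rho_0\|$. Then $m=\mathcal O(\varepsilon^{-2}+n\varepsilon^{-1})$ examples ensure $|\gen|\le\varepsilon$.

\paragraph{Comparison with sub-gaussian bounds.} Let the examples be maximally entangled, so that $\rho_0=\one/d$, and let $m$ be odd. Consider the learner that measures all training qubits in the computational basis and stores the $n$ coordinate-wise majorities in $\hyp$. It has $\omega_\hyp=\one/d$ and $Q=n\log2$. Each bit agrees with its majority with probability $\frac12+\Theta(m^{-1/2})$, so $I_i=\Theta(n/m)$.

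In the state $\tau$, the variance of $L_i$ is $(1-d^{-2})/4$, and that of $L$ is $m$ times smaller. A squared sub-gaussian parameter is at least the variance. Hence the bounds $\sqrt{2\alpha^2Q}$ of \cite[Corollary~2]{CGR24} and \cite[Theorem~1]{DWH26} are $\Omega(\sqrt{n/m})$. So is the per-example bound $\frac1m\sum_i\sqrt{2\alpha_i^2I_i}$. In contrast, \eqref{eq:pca} is at most $\sqrt{3/m}+n/m$. For $m\asymp n^2$, this is $\mathcal O(1/n)$ against $\Omega(1/\sqrt n)$.

\paragraph{Comparison with arbitrary $\psi$.} Now add to each $L_i$ a penalty $\proj1$ on the first hypothesis qubit. This leaves the $X_i$ and the bound \eqref{eq:pca} unchanged. Conditioning $\tau$ on either value of that qubit gives a state at relative entropy $\log2\le Q$ from $\tau$, and shifts the mean of $L$ by $\pm1/2$. By \eqref{eq:transport}, every $\psi$ that bounds the log-MGF of $L-\tr[L\tau]\one$ therefore has $\psi_\pm^{*-1}(Q)\ge1/2$. So the right-hand side of \eqref{eq:old} is at least $1/2$ for this learner, however large $m$ is.

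\subsection{Selecting a quantum state from classical shadows}

Let $Z_1,\dots,Z_m$ record independent random Clifford measurements of a state $\rho_0$ of dimension $d=2^n$. Each record defines a snapshot $\hat\rho(z)=(d+1)\proj{v_z}-\one$. By \cite{HKP20}, $\E\hat\rho(Z)=\rho_0$, and the variance of $\tr[O\hat\rho(Z)]$ is at most $3\tr[O^2]$ for Hermitian $O$. A learner reads the records and prepares an $n$-qubit hypothesis. With the loss $L_i=\one-\hat\rho(Z_i)$, the error $\genf$ is the bias that results from estimating the overlap with $\rho_0$ on the same records.

Here $X_i=\hat\rho(Z_i)-\rho_0$ has norm at most $d$. The identity $\hat\rho^2=(d-1)\hat\rho+d\one$ gives $d\one\le\E_i[X_i^2]\le2d\one$. Splitting $Y$ into its Hermitian and anti-Hermitian parts in Lemma~\ref{lem:u}(ii) gives $u^2\le3$. Therefore
\[
|\genf|\le\sqrt{\frac{16d+9\Itot}{m}}+\frac{d\,\Itot}{2m},\qquad\Itot\le\log d .
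\]
For $m\ge d\,\Itot^2$ this is $\mathcal O(\sqrt{d/m})$. The sub-gaussian bound of \cite[Theorem~1]{DWH26} is at least $\sqrt{2d\,\Itot/m}$.

\appendix
\section{Auxiliary Results and Proofs}\label{app}

Let $Y$ be a Poisson variable with mean $\theta$. Its orthonormal polynomials are the Charlier polynomials \cite{Sze75}. With $c_{-1}=0$, they satisfy
\begin{align}
\sum_{k\ge0}\sqrt{\theta^k/k!}\;c_k(y)\,s^k&=e^{-\theta s}(1+s)^y,\label{eq:generating}\\
(y-\theta)\,c_k(y)&=\sqrt{(k+1)\theta}\,c_{k+1}(y)+k\,c_k(y)+\sqrt{k\theta}\,c_{k-1}(y).\label{eq:recurrence}
\end{align}
Throughout this appendix, $\lambda>0$, $q=e^\lambda$ and $z=\theta(q-1)^2/q=4\theta\sinh^2(\lambda/2)$. The next identity is classical, and we include the short computation.

\begin{lemma}\label{lem:charlier}
$\E[c_k(Y)^2q^Y]=e^{\theta(q-1)}q^k\cL_k(z)$.
\end{lemma}

\begin{proof}
By \eqref{eq:generating}, the left-hand side multiplied by $\theta^k/k!$ is the coefficient of $s^kt^k$ in
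\[
\E\big[q^Ye^{-\theta(s+t)}(1+s)^Y(1+t)^Y\big]=e^{\theta(q-1)}e^{\theta(q-1)(s+t)+\theta qst}.
\]
This coefficient is
\[
e^{\theta(q-1)}\sum_{l=0}^k\frac{(\theta q)^{k-l}}{(k-l)!}\,\frac{(\theta(q-1))^{2l}}{l!^2}=\frac{\theta^k}{k!}\,e^{\theta(q-1)}q^k\cL_k(z).\qedhere
\]
\end{proof}

The following formula is a discrete analogue of the Harer--Zagier formula \cite{HZ86}. We derive it from Johansson's identification of the Poissonized Schur--Weyl distribution with the Charlier ensemble \cite{Joh01}.

\begin{lemma}[MGF of a sum of swaps]\label{lem:swap}
Let $J_{n+1}=\sum_{i\le n}\F_{i,n+1}$ act on $(\mathbb C^r)^{\otimes(n+1)}$, and put $a_n=r^{-n-1}\tr[q^{J_{n+1}}]$. If $n$ is a Poisson variable with mean $r\theta$, then
\[
\E a_n=e^{\theta(q-1)}\,\frac1r\sum_{k<r}\cL_k(z)=e^{\theta(q-1)}\sum_{l=0}^{r-1}\binom{r-1}l\frac{z^l}{(l+1)!}.
\]
\end{lemma}

\begin{proof}
By Schur--Weyl duality, $(\mathbb C^r)^{\otimes n}$ splits into isotypic components labelled by partitions $\mu$ of $n$ with at most $r$ rows. Put $y_i=\mu_i+r-i$ and $\mathcal V(y)=\prod_{i<j}(y_i-y_j)$. We use two standard facts. The component $\mu$ has dimension \cite{FH91}
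\[
\frac{n!\,\mathcal V(y)^2}{\prod_iy_i!\,\prod_{j<r}j!}.
\]
On it, the Jucys--Murphy elements $J_1,\dots,J_n$ are simultaneously diagonalizable, and each list of joint eigenvalues consists of the contents of the boxes of $\mu$ \cite{OV96}. So $\sum_{j\le n}q^{J_j}$ acts on this component as the scalar
\[
\sum_{i=1}^r\sum_{l=1}^{\mu_i}q^{l-i}=\frac{q^{1-r}}{q-1}\sum_{i=1}^r\big(q^{y_i}-q^{r-i}\big).
\]

Draw $n$ from the Poisson law, and then draw $\mu$ with probability proportional to the dimension. The sequence $y_1>\dots>y_r\ge0$ has probability proportional to $\mathcal V(y)^2\prod_i\Pr[Y=y_i]$. By row operations and orthonormality, this probability equals $\det[c_{k-1}(y_i)]_{k,i\le r}^2\prod_i\Pr[Y=y_i]$. Expanding the determinant gives $\E\sum_iq^{y_i}=\sum_{k<r}\E[c_k(Y)^2q^Y]$.

The normalized trace of $\sum_{j\le n}q^{J_j}$ is $\sum_{j<n}a_j$. Lemma~\ref{lem:charlier} thus yields
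\[
\E\sum_{j<n}a_j=\frac{q^{1-r}}{q-1}\sum_{k<r}q^k\big(e^{\theta(q-1)}\cL_k(z)-1\big).
\]
We differentiate in $\theta$, which may be done termwise since $a_n\le q^n$. The left-hand side has derivative $r\,\E a_n$. On the right, put $S_k=\sum_{j<k}\cL_j(z)$. The identity $\sum_{j<k}\binom jl=\binom k{l+1}$ shows that $\cL_k'(z)=S_k$. The derivative of the right-hand side is therefore
\[
q^{1-r}e^{\theta(q-1)}\sum_{k<r}q^k\big(\cL_k(z)+(1-q^{-1})S_k\big)
=q^{1-r}e^{\theta(q-1)}\sum_{k<r}\big(q^kS_{k+1}-q^{k-1}S_k\big)=e^{\theta(q-1)}S_r .
\]
This is the first formula. The second follows from $\frac1r\binom r{l+1}=\frac1{l+1}\binom{r-1}l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
By scaling, let $b=1$.

\emph{The problem.} Take integers $m>r\theta$ and $M\ge1$, and put $p=r\theta/m$. Example $i$ has $M$ independent features. Feature $k$ consists of a classical bit $\epsilon_{ik}$, equal to $1$ with probability $p$, and a maximally entangled pair of $r$-dimensional systems. One half $T_{ik}$ is test data and the other half is training data. The hypothesis is an index $W\in\{1,\dots,M\}$ together with an $r$-dimensional system $\hyp$. With $\kappa_m=(1+p/r)^{-1}$, the loss for $W=k$ is
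\[
L_i=\kappa_m(\one-\epsilon_{ik}\F_{T_{ik},\hyp}),\qquad\text{so that}\qquad X_i=\kappa_m(\epsilon_{ik}\F_{T_{ik},\hyp}-p/r).
\]
We have $\|X_i\|\le1$ and $\E_i[X_i^2]\le p\one$. Lemma~\ref{lem:u}(ii) and (iii) give $u^2\le p/r$, as in Example~\ref{ex:swap}. So the full instance of any learner has type $(r,\theta,1)$.

\emph{The learner.} We use a quantum version of the likelihood encoder \cite{SCP16}. Let $\rho_D$ be the state of all bits and test systems. Define
\[
G_k=\sum_i\epsilon_{ik}\F_{T_{ik},\hyp}-\theta,\qquad
\Phi_m(\lambda)=\log\tr\Big[\Big(\rho_D\otimes\frac{\one}r\Big)e^{\lambda G_1}\Big],
\]
and put $f_k=e^{\lambda G_k-\Phi_m(\lambda)}$, $h_k=\frac1r\tr_\hyp[f_k]$ and $\bar h=\frac1M\sum_kh_k$.

Fix the bits, and call $T_{ik}$ active if $\epsilon_{ik}=1$. The operator $f_k$ is invariant under a common unitary on $\hyp$ and the active systems of feature $k$. So $h_k$ acts only on those active systems and is invariant under a common unitary on them. By Schur--Weyl duality, it is a linear combination of their permutations, and hence commutes with $G_k$. It follows that, for each $k$, the operators $\rho_D,G_k,h_1,\dots,h_M$ commute. Thus
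\[
\omega=\frac1{Mr}\sum_{k=1}^M\proj k_W\otimes\rho_D\,f_k\,\bar h^{-1}
\]
is positive, and its marginal on $D$ is $\rho_D$.

For each value of the bits, the training systems purify the test systems. Every extension of a state can be obtained by applying a channel to a purifying system. Since $W$ is classical in $\omega$, this channel can be taken to be an instrument, so some learner produces $\omega$. By the unitary invariance above, $\omega_\hyp(s,k)=\one/r$ for all $s$ and $k$. Hence $\gen=\genf$ and $\Itot=Q+I(S;W)$.

\emph{Information and gap.} Regard $G_1,h_1,\dots,h_M$ as random variables in the state $\rho_D\otimes\one/r$. By symmetry between the features,
\[
m\Delta=\kappa_m\,\E\Big[\frac{f_1}{\bar h}\,G_1\Big],\qquad
I\le D\Big(\omega\,\Big\|\,\rho_D\otimes\frac{\one}{Mr}\Big)=\E\Big[\frac{f_1}{\bar h}\log\frac{f_1}{\bar h}\Big].
\]
The $h_k$ are i.i.d.\ with mean one. They and $f_1$ lie between positive constants that do not depend on $M$. By the law of large numbers, as $M\to\infty$ the two right-hand sides tend to $\kappa_m\Phi_m'(\lambda)$ and $\lambda\Phi_m'(\lambda)-\Phi_m(\lambda)$.

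Next, $e^{\Phi_m(\lambda)}=e^{-\lambda\theta}\,\E a_n$, where $n$ is binomial with parameters $m$ and $p$. We have $\Pr[n=j]\le(r\theta)^j/j!$ and $a_j\le q^j$. By dominated convergence and Lemma~\ref{lem:swap}, $\Phi_m$ converges on $(0,\infty)$, as $m\to\infty$, to
\[
\Phi(\lambda)=\theta(e^\lambda-1-\lambda)+\log\sum_{l=0}^{r-1}\binom{r-1}l\frac{z^l}{(l+1)!}.
\]
The derivatives converge as well, because the functions are convex and differentiable. Also $\kappa_m\to1$.

The function $\lambda\Phi'(\lambda)-\Phi(\lambda)$ is continuous and tends to $0$ as $\lambda\to0$. By convexity it is at least $\Phi(\lambda)-2\Phi(\lambda/2)$, which tends to infinity with $\lambda$. For $0<x'<x$ we can therefore choose $\lambda$ with $\lambda\Phi'(\lambda)-\Phi(\lambda)=x'$. Taking $m$ and then $M$ large gives learners with $I\le x$ and with $m\Delta$ arbitrarily close to
\[
\Phi'(\lambda)=\frac{x'+\Phi(\lambda)}\lambda .
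\]

\emph{Comparison with the upper bound.} Write $\Psi=\Psi_{r,\theta}(\lambda)$. Let $l$ be random with probabilities proportional to $\binom{r-1}lz^l/l!$. Then
\[
e^{\Phi(\lambda)-\Psi}=\E\frac1{l+1}\ge\frac1{1+\E l},\qquad \E l=z\,(\log\cL_{r-1})'(z).
\]
Laguerre polynomials have only positive real zeros \cite{Sze75}, so $\cL_{r-1}(z)=\prod_j(1+z/z_j)$ with $z_j>0$. Thus $\log\cL_{r-1}$ is concave and vanishes at zero, which gives $\E l\le\log\cL_{r-1}(z)\le\Psi$. Since $\log(1+y)/y$ is decreasing,
\[
\Psi-\Phi(\lambda)\le\log(1+\Psi)\le\log(1+x'+\Psi)\le\frac{\log(1+x')}{x'}\,(x'+\Psi).
\]
Consequently,
\[
\frac{x'+\Phi(\lambda)}\lambda\ge\Big(1-\frac{\log(1+x')}{x'}\Big)\frac{x'+\Psi}\lambda\ge\Big(1-\frac{\log(1+x')}{x'}\Big)\Lambda_{r,\theta}(x').
\]
The concave function $\Lambda_{r,\theta}$ is continuous on $(0,\infty)$, so letting $x'\uparrow x$ completes the proof.
\end{proof}

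\begin{lemma}\label{lem:Lambda}
For $x\ge1$, $\Lambda_{r,\theta}(x)\ge\max\{\sqrt{2\theta x},\ \sqrt{(r-1)\theta}/e\}$.
\end{lemma}

\begin{proof}
With $k=r-1$, we have $\Psi_{r,\theta}(\lambda)\ge\theta\lambda^2/2+\log\cL_k(\theta\lambda^2)$, and both terms are nonnegative. The first term alone gives the first bound.

For the second bound, assume $k\ge1$, and put $y=\lambda\sqrt{k\theta}$ and $l=\lfloor y/e\rfloor$. It suffices to show that $1+\Psi_{r,\theta}(\lambda)\ge y/e$. This is clear if $l=0$. If $1\le l\le k$, then
\[
\cL_k(\theta\lambda^2)\ge\binom kl\frac{(\theta\lambda^2)^l}{l!}\ge(y/l)^{2l}\ge e^{l},
\]
so $1+\Psi_{r,\theta}(\lambda)\ge1+l\ge y/e$. If $l>k$, then $y>ek$ and $\theta\lambda^2/2=y^2/(2k)\ge y$.
\end{proof}

\end{document}
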